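# Online CBO with average drift: vanishing regret occurs only at critical noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the parameters for which the projected consensus based optimization algorithm with average drift (Ad-CBO) learns the best portfolio. We take $\beta=\infty$, a fixed number of particles and an i.i.d. market, and we rank the particles by their past log-return. The regret grows linearly almost surely, unless the average drift is absent and the Lyapunov exponent of the common noise is exactly zero. In this critical case the regret has exact order $\sqrt T$, with high probability after a warm start. For an optimum that moves during $T$ steps, we also determine how the tracking cost of the drift-free scheme depends on the noise, up to a logarithmic factor. Its minimum is $T^{3/5+o(1)}$, and it is reached slightly above the critical noise.

## 1. Introduction

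An optimizer that runs on a stream of data has two conflicting duties. It must settle, so that its output is accurate, and it must stay mobile, so that later data can correct it. Consensus based optimization (CBO) [12] is designed for the first duty: its particles contract toward their best members until they agree.

To address the second duty, Bae, Ha, Min, Yoo and Yoon [2] added an *average drift*, which translates the whole swarm. They applied the resulting Ad-CBO algorithm to online portfolio selection and bounded its average regret for $\beta=\infty$. That bound contains terms which depend only on the market and do not tend to zero. In a separate discussion, they note that the sign of a Lyapunov exponent decides whether consensus forms, and they keep the noise strictly below its root.

We ask the following question.

> *For which parameters does the average regret of online Ad-CBO tend to zero?*

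The answer is that the noise must sit exactly at a root of the exponent. Let $\lambda_1$ be the strength of the average drift, and let $\Lambda$ be the Lyapunov exponent of the scheme in the plane of the simplex. Our results come in three parts.

First, we describe the long-time effect of the average drift. If $\lambda_1>0$, consensus emerges at every noise level. If moreover $\Lambda\ge0$, the swarm is driven to the boundary of the simplex, whatever the objective functions are (Theorem 4.2).

Second, we find the growth of the cumulative regret for all values of the drift and noise parameters (Theorem 5.4):

| | $\Lambda<0$ | $\Lambda=0$ | $\Lambda>0$ |
|---|---|---|---|
| $\lambda_1=0$ | $T$ | $\sqrt T$ | $T$ |
| $\lambda_1>0$ | $T$ | $T$ | $T$ |

The five linear entries hold almost surely. The critical entry holds when the best particle stays away from the boundary. After a warm start, this fails with exponentially small probability. Two particles suffice, and convexity is not needed.

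Third, we let the optimum move during $T$ steps. For $\lambda_1=0$ and $\Lambda\ge T^{-1/2}$, the tracking cost is $\Lambda T+\Lambda^{-4}T^{-1}$ up to a logarithmic factor. For smaller $\Lambda$ it is linear (Theorem 6.1).

The paper proceeds as follows. Section 2 presents the model and earlier work. Section 3 studies the size of the swarm. Sections 4, 5 and 6 contain the three results, and Section 7 lists remaining questions. Appendix A proves a lemma on reflected walks.

**Notation.** We write $\mathcal S$ for the probability simplex in $\mathbb R^d$ and $\mathbf e_1,\dots,\mathbf e_d$ for its vertices. Interior, boundary and gradients refer to the plane of $\mathcal S$. We set $\mathcal T=\{u:\sum_lu_l=0\}$, denote by $P$ the orthogonal projection onto $\mathcal T$, and put $E_l=\operatorname{diag}(\mathbf e_l)$. The positive constants $c,C$ may change from line to line. In almost sure statements, the constants in $O(\cdot)$ may be random.

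## 2. Preliminaries

### 2.1. The algorithm

Throughout, $d\ge3$, $N\ge2$, $h>0$, $0<\lambda_0h<1$ and $\lambda_1,\sigma\ge0$. The online scheme of [2, Section 4.2] is
$$
x_{n+1}^i=\pi\Big(x_n^i-\lambda_0h(x_n^i-M_n)-\lambda_1h(\bar x_n-M_n)-\sigma(x_n^i-M_n)\odot W_n\Big),\qquad 1\le i\le N. \tag{2.1}
$$
Here $\bar x_n$ is the mean of the particles, $\odot$ is the entrywise product and $\pi$ is the Euclidean projection onto $\mathcal S$. The vectors $W_n\sim\mathcal N(0,hI)$ are i.i.d. and independent of the objectives $L_n$.

As in the regret analysis of [2], we take $\beta=\infty$. Thus $M_n$ is the position of the particle with the least value of $L_n$, ties being broken by index. We call this particle the *leader*. The $\sigma$-field $\mathcal F_n$ is generated by the objectives up to time $n$ and by $W_k$, $k<n$.

Let $X_n=(x_n^i)_i$, and let $w_n$ be its diameter. The initial configuration is deterministic and has positive diameter. Put
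$$
a=1-\lambda_0h,\qquad\mu=\lambda_1h,\qquad D_n=aI-\sigma\operatorname{diag}W_n,\qquad A_n=PD_n|_{\mathcal T}.
$$
Since $\pi$ is invariant under translations orthogonal to $\mathcal T$, (2.1) reads
$$
x_{n+1}^i=\pi\big(B_n+D_n(x_n^i-M_n)\big)=\pi\big(B_n+A_n(x_n^i-M_n)\big),\qquad B_n=M_n+\mu(M_n-\bar x_n). \tag{2.2}
$$
We call step $n$ *free* if all points $B_n+A_n(x_n^i-M_n)$ lie in $\mathcal S$. A free step multiplies all differences of particles by $A_n$. The relevant exponent is therefore
$$
\Lambda=\lim_{n\to\infty}\frac1n\log\|A_{n-1}\cdots A_0\|.
$$
It differs from the scalar exponent in [2], because $P$ couples the coordinates. For $\sigma=0$ it equals $\log a<0$.

We shall use three elementary facts.

**(F1)** We have $\pi(y)_l=(y_l-\vartheta)_+$ for a suitable $\vartheta$, and $\vartheta\ge0$ if $\sum_ly_l=1$. For fixed $y,v$ and large $s$, the point $\pi(y+sv)$ is the projection of $y$ onto the face spanned by $\{\mathbf e_l:v_l=\max_kv_k\}$.

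**(F2)** Let $\tilde w_{m,n}=\max_{i,j}\|A_{n-1}\cdots A_m(x_m^i-x_m^j)\|$, and suppose that
$$
(2+\mu)\sum_{n=m}^t\tilde w_{m,n}<\min_i\operatorname{dist}(x_m^i,\partial\mathcal S).
$$
By induction on (2.2), steps $m,\dots,t-1$ are then free, and no particle travels farther than the left-hand side. Also, $A_n$ is almost surely invertible. Hence $w_n=0$ can occur only on $\partial\mathcal S$, and such a swarm never moves again.

**(F3)** By Lévy's zero–one law, $\mathbb P(\mathcal A\mid\mathcal F_n)\to\mathbf 1_{\mathcal A}$ almost surely for $\mathcal A\in\mathcal F_\infty$. In particular, on the event that $\mathbb P(\bigcup_{k\ge n}\mathcal A_k\mid\mathcal F_n)\ge c$ for infinitely many $n$, almost surely infinitely many $\mathcal A_k$ occur.

### 2.2. Market and regret

Let $f_1,f_2,\dots$ be i.i.d. random functions on $\mathcal S$ whose $C^2$ norms are bounded by a constant, and let $L=\mathbb Ef_1$. We assume:

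- **(A1)** There is an interior point $x^*$ such that $L(x)-L(x^*)\ge c\|x-x^*\|^2$ on $\mathcal S$.
- **(A2)** For each $u\in\mathcal T\setminus\{0\}$, the variable $u\cdot\nabla f_1(x^*)$ is not almost surely zero.

In portfolio selection, $f_n(x)=-\log(r_n\cdot x)$, where the price relatives $r_n$ are i.i.d. in a compact subset of $(0,\infty)^d$. Both assumptions hold if the log-optimal portfolio is interior and no two portfolios have the same return almost surely. This covers the market of [2, Section 4.3], whose coordinates are i.i.d. If they are not constant, $x^*$ is the barycenter.

The algorithm starts on a day $n_0\ge1$ and uses the whole past record,
$$
L_n=\frac1n\sum_{k=1}^nf_k.
$$
This is the objective that matches the regret. In [2], the particles are instead ranked by a rolling Sharpe ratio or by the latest return. As in [2], the investor holds $\bar x_n$ on day $n$. The cumulative regret is
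$$
\mathcal R_T=\sum_{n=n_0+1}^Tf_n(\bar x_n)-\min_{x\in\mathcal S}\sum_{n=n_0+1}^Tf_n(x).
$$

### 2.3. Earlier work

Discrete CBO with common noise was analyzed in [8], and its projected version in [1]. The results of [1] assume $a^2+\sigma^2h<1$, which implies $\Lambda<0$. The case $\beta=\infty$ with independent noises was studied in [5], where the monotonicity of the best value is a main tool. In [4, 7], premature collapse is addressed by replacing the multiplicative noise with an additive one. All these papers treat a static objective. The only regret estimate for CBO that we know is the one in [2].

The closest idea comes from particle swarm optimization. Herrmann, Erskine and Joyce [9] observed in simulations of static problems that this method works best near a zero Lyapunov exponent. The bursts which such systems display are known as on–off intermittency [13]. Our theorems show that, for online CBO, criticality is necessary, and they give its exact cost.

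## 3. Size of the swarm under common noise

In this section $\sigma>0$. All constants are uniform for $\sigma$ in a compact subset of $(0,\infty)$. We write $A$ for a copy of $A_n$, and $AX$ for a configuration whose differences are those of $X$ multiplied by $A$.

**Lemma 3.1.** *The following assertions hold.*

*(i) There is $K_0$ such that, for every configuration, with probability at least $1/2$,*
$$
\|A\|\le K_0\quad\text{and}\quad\min_l|(Au)_l|\ge\|u\|/K_0\quad\text{for all differences }u=x^i-x^j.
$$
*We call such a step regular. Moreover, if $\min_l|u_l|\ge\|u\|/K_0^2>0$, then the density of $Au/\|u\|$ is bounded below on each ball of $\mathcal T$, uniformly in $u$.*

*(ii) The limit $\Lambda$ exists almost surely and is deterministic. There is a function $V$ of the differences of a configuration such that $|V(X)-\log\operatorname{diam}X|\le C$ and $V\le0$ on $\mathcal S^N$. The increment $\xi=V(AX)-V(X)$ satisfies, uniformly in $X$,*
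$$
\mathbb E\xi=\Lambda,\qquad\mathbb Ee^{|\xi|/2}\le C,\qquad\min\{\mathbb P(\xi\ge t),\mathbb P(\xi\le-t)\}\ge p(t)>0\quad(t>0). \tag{3.1}
$$

*(iii) $\Lambda$ is continuous in $\sigma$, negative for small $\sigma$ and positive for large $\sigma$. In particular, a critical noise level exists.*

*Proof.* (i) The variable $(Au)_l$ is Gaussian with variance
$$
\sigma^2h\sum_k(\delta_{kl}-1/d)^2u_k^2\ge\sigma^2h\|u\|^2/d^2. \tag{3.2}
$$
A union bound gives the first claim. For the second, $Au$ is Gaussian with mean $au$ and covariance form $v\mapsto\sigma^2h\sum_lu_l^2v_l^2$ on $\mathcal T$.

(ii) We use the standard martingale approximation for products of random matrices (see [3]). Let $Q$ be the kernel of the chain $\theta\mapsto A\theta/\|A\theta\|$ on the unit sphere of $\mathcal T$. By (i), $Q^2$ dominates a fixed multiple of the uniform measure. Hence $Q^k$ converges uniformly and geometrically to an invariant law $\nu$.

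The function $\phi(\theta)=\mathbb E\log\|A\theta\|$ is bounded by (3.2). So $\psi=\sum_{k\ge0}Q^k(\phi-\nu(\phi))$ is bounded, and
$$
v(u):=\log\|u\|+\psi(u/\|u\|)\qquad\text{satisfies}\qquad\mathbb Ev(Au)=v(u)+\nu(\phi).
$$
The martingale law of large numbers, applied to a basis of $\mathcal T$, gives $\Lambda=\nu(\phi)$.

Let $U$ be the matrix with columns $x^i-x^1$, and let $\gamma$ be a standard Gaussian vector in $\mathbb R^N$. Define $V(X)=\mathbb E_\gamma v(U\gamma)-C_0$, with $C_0$ large. Then $|V(X)-\log\|U\||\le C$, and $\mathbb E\xi=\Lambda$ by Fubini's theorem. If $\theta$ is a leading left singular vector of $U$, then
$$
\log\|A\theta\|-C\le\xi\le\log\|A\|+C.
$$
The rest of (3.1) follows from (3.2) and from $\mathbb P(\|A\|<\varepsilon)>0$ for every $\varepsilon>0$.

(iii) For fixed $\theta$, the exponent $\Lambda$ is the locally uniform limit of
$$
Q^k\phi(\theta)=\mathbb E\log\|A_k\cdots A_0\theta\|-\mathbb E\log\|A_{k-1}\cdots A_0\theta\|.
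$$
These functions of $\sigma$ are continuous by uniform integrability. As $\sigma\to0$, we have $\Lambda\le\mathbb E\log\|A\|\to\log a<0$. Finally, (3.2) gives $\Lambda\ge\log(\sigma\sqrt h/d)-C$ with an absolute constant $C$. ∎

The next lemma concerns a walk with drift $-\Lambda$ which may be modified arbitrarily below a level $b$. It is proved in Appendix A.

**Lemma 3.2.** *Let $H_n\ge0$ and $\xi_n$ be adapted, with $H_0$ deterministic. Suppose that $\xi_{n+1}$ satisfies (3.1) conditionally on the past, and that for some $b\ge1$,*
$$
(H_{n+1}-b)_+=(H_n-\xi_{n+1}-b)_+. \tag{3.3}
$$
*There are $K,c,C$, depending only on $b$ and the constants in (3.1), such that the following holds for the number of visits $\mathcal N_y(t)=\#\{n<t:|H_n-y|\le K\}$ to any level $y\ge b$.*

*(i) If $\Lambda\ge0$, then $\mathbb EH_t\le C(H_0+\sqrt t)$ and $\mathbb E\sum_{n<t}e^{-H_n}\le C(H_0+\sqrt t+\Lambda t)$.*

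*(ii) If $\Lambda\ge0$, and either $y=b$ or $\Lambda y\le c$, then every bounded stopping time $\tau$ satisfies*
$$
\mathbb EH_\tau+\Lambda\,\mathbb E\tau\le C\big(H_0+y+\mathbb E\mathcal N_y(\tau)\big).
$$

*(iii) If $R\ge1$ and $\Lambda R\le c$, the first time at which $H_n\ge R$ has mean at most $CR^2$. Here $\Lambda$ may be negative.*

*(iv) If $\Lambda=0$, then $\mathbb P(\mathcal N_y(t)<k)\le C\big((H_0+y+k)^2/t\big)^{1/3}$.*

*(v) If $\Lambda>0$, then $\mathbb P(H_n>H_0+b+s)\le(n+1)e^{-c\Lambda s}$. For some $K'$, the set $\{n:H_n\le K'\}$ almost surely has positive lower density.*

We call $H_n=-V(X_n)$ the *depth* of the swarm, so that $w_n\asymp e^{-H_n}$.

**Corollary 3.3.** *Let $\lambda_1=0$ and $\rho>0$. Whenever $\operatorname{dist}(M_n,\partial\mathcal S)\ge\rho$, the depth satisfies (3.3), with $\xi_{n+1}=V(A_nX_n)-V(X_n)$ and $b=b(\rho)$.*

*Proof.* In a free step, $H_{n+1}=H_n-\xi_{n+1}$. Otherwise, the configurations before and after projection both contain $M_n$ and a point outside the interior of $\mathcal S$. Both have diameter at least $\rho$, so both sides of (3.3) vanish if $b$ is large. ∎

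When we apply Lemma 3.2 to the depth, we use the following convention. Once the leader is closer than $\rho$ to $\partial\mathcal S$, we continue by $H_{n+1}=(H_n-\xi_{n+1})_+$ with independent $\mathcal N(\Lambda,1)$ variables $\xi_{n+1}$. Then (3.3) holds at all times.

The last two lemmas describe the benefit and the price of a swarm that has not collapsed.

**Lemma 3.4.** *Let $\lambda_1=0$ and $z\in\mathcal S$. Suppose that $\operatorname{dist}(M_n,\partial\mathcal S)\ge K_0w_n>0$ and $\|M_n-z\|\le K_1w_n$. Then*
$$
\mathbb P\Big(\min_i\|x_{n+2}^i-z\|\le\theta w_n\ \Big|\ \mathcal F_n\Big)\ge c(K_1)\,\theta^{d-1},\qquad0<\theta\le1.
$$

*Proof.* With probability at least $1/2$, step $n$ is regular, and hence free. Then $\|M_{n+1}-z\|\le(K_0+K_1)w_n$. Moreover, some $u=x_{n+1}^i-M_{n+1}$ satisfies $\|u\|\asymp w_n$ and $\min_l|u_l|\ge\|u\|/K_0^2$. Apply Lemma 3.1(i) to $M_{n+1}+A_{n+1}u$, and note that $\pi$ does not increase the distance to $z$. ∎

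**Lemma 3.5.** *Let $\lambda_1\ge0$ and $\varepsilon>0$. If $w_n\ge\varepsilon$, then $\mathbb E[\|\bar x_{n+1}-z\|^2\mid\mathcal F_n]\ge c_\varepsilon$, uniformly for $z$ in a compact subset of the interior of $\mathcal S$.*

*Proof.* For a fixed index of the leader, the expectation is continuous in $(X_n,z,\sigma)$. By compactness, it suffices to show that it cannot vanish.

Suppose that it does, and put $u^i=x_n^i-M_n$. Since $D_n$ has full support, the mean of the points $\pi(B_n+Du^i)$ equals $z$ for every diagonal matrix $D$. Taking $D=0$ gives $B_n=z$, because $z$ is interior. Discard the indices with $u^i=0$. For the remaining $N'\ge1$ indices,
$$
\sum_i\pi(z+Du^i)=N'z\qquad\text{for all diagonal }D. \tag{3.4}
$$

Take $D=s(I+tE_l)$, with $t$ large and then $s$ large. By (F1), the $l$-th coordinate of the $i$-th term is $1$ if $u_l^i>0$, and $0$ otherwise. Hence $\#\{i:u_l^i>0\}=N'z_l$. Summing over $l$ shows that each $u^i$ has exactly one positive coordinate. Using $-D$, we see that each has exactly one negative coordinate.

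One of these vectors is therefore a positive multiple of $\mathbf e_k-\mathbf e_m$. Choose $l\notin\{k,m\}$ and $D=s(tE_l-E_k+E_m)$. The indices with $u_l^i>0$ already contribute $N'z_l$ to the $l$-th coordinate of (3.4). The term of the chosen vector is the projection of $z$ onto the face $\{x_k=x_m=0\}$, and its $l$-th coordinate is positive. This contradicts (3.4). ∎

## 4. Emergence of a boundary consensus under average drift

In this section the objectives $L_n$ are arbitrary. We say that the swarm is *absorbed* if all particles are at the same vertex.

**Lemma 4.1.** *Let $\lambda_1,\sigma>0$. For each $\varepsilon>0$ there are $t\in\mathbb N$ and $p>0$ such that, if $w_n\ge\varepsilon$, the swarm is absorbed by time $n+t$ with conditional probability at least $p$.*

*Proof.* A *state* $(X,j)$ is a configuration together with the index of its leader. Call it *trapping* if the conclusion holds, with some $t$ and $p$, from all states $(X',j)$ with $X'$ near $X$, and for every adapted choice of the later leaders. By compactness, it suffices to show that every state of positive diameter is trapping.

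Continuity of (2.2) and the full support of $D_n$ give the following rule:

$(*)$ *A state is trapping if some diagonal $D$ sends it to a configuration which is trapping for every choice of leader.*

Let $B$ be as in (2.2), and let $s$ always denote a sufficiently large number. Two kinds of states of positive diameter are trapping.

(a) *The leader is a vertex $\mathbf e_k$.* Then $B_k-B_l=1+\mu(1-\bar x_k+\bar x_l)>1$ for all $l\ne k$. So $\pi$ maps a neighborhood of $B$ to $\mathbf e_k$, and every small $D$ produces absorption.

(b) *The point $\pi(B)$ is a vertex.* Let $D_0$ be a generic positive diagonal matrix. The matrix $\pm sD_0$ sends each particle with offset $u\neq0$ from the leader to a vertex $\mathbf e_l$ with $\pm u_l>0$. For one of the two signs, the image consists of vertices which are not all equal. Now apply (a) and $(*)$.

By $(*)$, it remains to steer any state of positive diameter to (a) or (b) in finitely many steps, whichever leaders are chosen. We stop as soon as (a) or (b) occurs. Thus, in what follows, neither the leader nor its image $\pi(B)$ is a vertex.

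• Step A (Reduction to three points). The matrix $sD_0$ leads to a configuration consisting of one non-vertex point $z$ and at least one vertex. The leader is $z$. Choose $k\ne l$ with $z_k,z_l>0$, and apply
$$
D=-s\,(2E_k/z_k+E_l/z_l).
$$
By (F1), this sends $\mathbf e_k$ to $\mathbf e_l$ and all other vertices to $\mathbf e_k$. Writing $z$ again for the image of the leader, we have $X\subset\{z,\mathbf e_k,\mathbf e_l\}$.

• Step B (Reduction to two points). Suppose that both vertices are occupied. If $z_m>0$ for some $m\notin\{k,l\}$, then $D=-sE_m$ sends both to $\mathbf e_m$.

Otherwise $z$ lies on the open edge between them, and so does $z'=\pi(B)$. The matrix $D=s(2E_k-E_l)$ keeps $\mathbf e_k$ in place and sends $\mathbf e_l$ to a point $q$ with $q_k=q_l=0$. If the next leader is $z'$, then $-sE_l$ sends $\mathbf e_k$ and $q$ to $\mathbf e_l$. If it is $q$, then $sE_k$ sends $\mathbf e_k$ and $z'$ to $\mathbf e_k$.

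• Step C (Pushing the leader into a vertex). Now $X=\{z,\mathbf e_m\}$ and $B=z+\kappa(z-\mathbf e_m)$, with $\kappa\ge\mu/N$. By (F1), $\pi(B)_l\le(B_l)_+$ for all $l$. So the support of $z$ never grows.

If $z_m>0$, use $D=sI$, which keeps the other particles at $\mathbf e_m$. At each step, either $z_m$ becomes zero or $1-z_m$ is multiplied by at least $1+\kappa$. If $z_m=0$, choose $k$ with $z_k>0$ and use $D=-sE_k$, which moves the other particles to $\mathbf e_k$. In this way the support of $z$ loses an index after finitely many steps. Repeating the procedure, we reach (b). ∎

**Theorem 4.2** (Boundary consensus). *Let $\lambda_1,\sigma>0$. Then $w_n\to0$ almost surely. If $\Lambda\ge0$, then also $\operatorname{dist}(\bar x_n,\partial\mathcal S)\to0$ almost surely.*

*Proof.* The first claim follows from Lemma 4.1 and (F3).

Let $\Lambda\ge0$ and fix $\rho>0$. Suppose that at time $m$ all particles are at distance at least $\rho$ from $\partial\mathcal S$, and that $w_m\le\varepsilon$. By (F2), $w_m>0$. Put
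$$
Y_n=\exp V(A_{n-1}\cdots A_mX_m)\asymp\tilde w_{m,n},\qquad\tau=\inf\{n\ge m:\tilde w_{m,n}>\varepsilon\}.
$$
All expectations below are conditional on $\mathcal F_m$. By (3.1), $\mathbb Ee^\xi=1+\Lambda+\mathbb E(e^\xi-1-\xi)\ge1+c$. Also $Y_{n+1}\le C\|A_n\|Y_n$. Hence, for $t>m$ and $s\ge1$,
$$
c\,\mathbb E\sum_{m\le n<\tau\wedge t}Y_n\le\mathbb EY_{\tau\wedge t}\le Cs\varepsilon+C\,\mathbb E\big[\|A\|;\|A\|>s\big]\ \mathbb E\sum_{m\le n<\tau\wedge t}Y_n.
$$
We fix a large $s$ and absorb the last term. This gives
$$
\sup_t\mathbb EY_{\tau\wedge t}\le C\varepsilon,\qquad\mathbb E\sum_{m\le n\le\tau}Y_n\le C\varepsilon.
$$
By the first bound, the submartingale $\log Y_{\tau\wedge t}$ has a finite limit. By the second, $\log Y_n\to-\infty$ on $\{\tau=\infty\}$. Therefore $\tau<\infty$ almost surely.

Choose $\varepsilon$ small compared with $\rho$. By Markov's inequality and (F2), with probability at least $1/2$ all steps before $\tau$ are free, so that $w_\tau>\varepsilon$. Since $w_n\to0$, (F3) shows that there are only finitely many times $m$ as above. As $\rho$ is arbitrary, the second claim follows. ∎

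## 5. Regret in the online portfolio problem

We return to the setting of Section 2.2. Subtracting $f_n(x^*)$ from $f_n$ changes neither the algorithm nor the regret. We may thus assume that
$$
|f_n(x)|\le C\|x-x^*\|,\qquad L(x)\asymp\|x-x^*\|^2.
$$
Let $\eta_n=\sup_{\mathcal S}\|\nabla L_n-\nabla L\|$, so that $|L_n(x)-L(x)|\le\eta_n\|x-x^*\|$. Hoeffding's inequality on a net gives
$$
\mathbb P(\eta_n>t)\le Ct^{-d}e^{-cnt^2},\qquad0<t\le1. \tag{5.1}
$$
In particular, almost surely $\eta_n\le n^{-1/2}\log n$ for large $n$. We also set
$$
\zeta_n=\|M_n-x^*\|,\qquad q_n=\max_i\|x_n^i-x^*\|.
$$

**Lemma 5.1.** *Almost surely,*
$$
c\sum_{n\le T}\|\bar x_n-x^*\|^2-O(1)\le\mathcal R_T\le C\sum_{n\le T}\|\bar x_n-x^*\|^2+O(\log^2T).
$$
*If $\sigma>0$, then also $\mathcal R_T\ge c_\varepsilon\,\#\{n<T:q_n\ge\varepsilon\}-O(1)$ for each $\varepsilon>0$.*

*Proof.* The portfolio $\bar x_n$ is chosen before $f_n$ is drawn. So $\sum_n(f_n(\bar x_n)-L(\bar x_n))$ is a martingale whose predictable variation is at most $C\sum_nL(\bar x_n)$. It is therefore $o(\sum_nL(\bar x_n))+O(1)$. The term $-\min_x\sum_{n_0<n\le T}f_n(x)$ lies between $0$ and $CT\eta_T^2+Cn_0$. This proves the first claim.

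If $q_n\ge\varepsilon$, then $\|\bar x_n-x^*\|\ge\varepsilon/2$ or $w_n\ge\varepsilon/2$. The second claim now follows from Lemma 3.5 and the same martingale argument, applied to $\|\bar x_{n+1}-x^*\|^2$. ∎

Without average drift, the position of the leader survives each step. This makes the leader stable, although the objective keeps changing.

**Lemma 5.2.** *Let $\lambda_1=0$.*

*(i) Almost surely, for all large $m$,*
$$
\sup_{n\ge m}\zeta_n\le C\Big(\min_i\|x_m^i-x^*\|+m^{-1/2}\log m\Big).
$$

*(ii) Suppose that $\min_iL(x_{n_0}^i)\le\min_{\partial\mathcal S}L-\gamma$ for some $\gamma>0$. Then, with probability at least $1-C_\gamma e^{-c_\gamma n_0}$, we have $L(M_n)\le\min_{\partial\mathcal S}L-\gamma/2$ for all $n\ge n_0$.*

*Proof.* We use a quasi-martingale recursion of the type used in [10]. Since $M_k$ is a particle at time $k+1$,
$$
L_{k+1}(M_{k+1})\le L_{k+1}(M_k)=L_k(M_k)+\frac{f_{k+1}(M_k)-L_k(M_k)}{k+1}.
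$$
The variables $\epsilon_{k+1}=f_{k+1}(M_k)-L(M_k)$ are martingale differences with $|\epsilon_{k+1}|\le C\zeta_k$. Summing, we obtain
$$
L_n(M_n)\le L_m(M_m)+\sum_{k=m}^{n-1}\frac{\eta_k\zeta_k}{k+1}+\sum_{k=m}^{n-1}\frac{\epsilon_{k+1}}{k+1}. \tag{5.2}
$$

(i) Put $\delta_m=m^{-1/2}\log m$. By the maximal Azuma inequality, for each $\delta>0$,
$$
\mathbb P\Big(\sup_n\Big|\sum_{k=m}^{n-1}\mathbf 1_{\{\zeta_k\le\delta\}}\frac{\epsilon_{k+1}}{k+1}\Big|>\delta\,\delta_m\Big)\le2e^{-c\log^2m}.
$$
By the Borel–Cantelli lemma, for large $m$ this event fails for all dyadic $\delta\in[1/m,2]$. Let $Z=\sup_{n\ge m}\zeta_n$ and $q=\min_i\|x_m^i-x^*\|$. Use the least dyadic $\delta\ge\max\{Z,1/m\}$, and note that $\sum_{k\ge m}\eta_k/k\le C\delta_m$. Then (5.2) yields
$$
cZ^2\le Cq^2+\delta_mq+C\delta_m(Z+1/m),
$$
which proves (i).

(ii) Fix $\varepsilon>0$. By (5.1) and Azuma's inequality, two bounds hold outside an event of probability $Ce^{-cn_0}$. First, $\eta_k\le\varepsilon(n_0/k)^{1/4}$ for all $k\ge n_0$. Second, the martingale in (5.2) with $m=n_0$ stays below $\varepsilon$. Then (5.2) gives $L(M_n)\le\min_iL(x_{n_0}^i)+C\varepsilon$ for all $n$, and we take $\varepsilon$ small. ∎

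Next we show that a subcritical swarm never freezes at the correct point.

**Lemma 5.3.** *If $\Lambda<0$, then $\liminf_nq_n>0$ almost surely, for every $\lambda_1\ge0$.*

*Proof.* Let $\mathcal A$ be the event that all but finitely many steps are free and $q_n\to0$. The variables $\Sigma_m=\sum_{n\ge m}\|A_{n-1}\cdots A_m\|$ are finite and identically distributed, and $\Sigma_m$ is independent of $\mathcal F_m$. By (F2), whenever $q_m$ is small enough, all later steps are free with conditional probability at least $1/2$. A swarm whose steps are eventually free converges exponentially. Hence (F3) gives $\{\liminf_nq_n=0\}\subset\mathcal A$ almost surely, and it remains to prove $\mathbb P(\mathcal A)=0$.

Let $G_n=\sum_{k\le n}\nabla f_k(x^*)$. This is a centered random walk with bounded steps. On $\mathcal A$ we have $w_n>0$, and $n\nabla L_n=G_n+O(nq_n)=G_n+o(1)$ on the convex hull of $X_n$. Therefore
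$$
G_n\cdot M_n\le\min_iG_n\cdot x_n^i+o(w_n)\qquad\text{on }\mathcal A. \tag{5.3}
$$

• Case A ($\sigma>0$). Suppose that $q_n$ is small and $\|B_n-x^*\|\ge\varepsilon w_n$. The event $(3+\mu)\|A_n\|\Sigma_{n+1}<\varepsilon$ has a fixed positive probability. On it, the swarm converges to a point at distance less than $\varepsilon w_n$ from $B_n$, so $\mathcal A$ fails. By (F3),
$$
\|B_n-x^*\|=o(w_n)\qquad\text{almost surely on }\mathcal A. \tag{5.4}
$$

On $\mathcal A$, there are infinitely many $n$ for which step $n-1$ is regular and free. At such a time, choose $u=x_n^i-M_n$ with $\|u\|\ge w_n/2$. By (A2) and Lemma 3.1(i), with conditional probability at least $c$,
$$
\|G_{n+1}\|\ge c,\qquad G_{n+1}\cdot A_nu\le-\|G_{n+1}\|w_n,\qquad\|A_n\|\le C.
$$
By (F3), this happens infinitely often on $\mathcal A$. At these times $w_{n+1}\le Cw_n$, and (5.3) gives
$$
\begin{aligned}
G_{n+1}\cdot(B_{n+1}-B_n)&=G_{n+1}\cdot(M_{n+1}-B_n)+\mu\,G_{n+1}\cdot(M_{n+1}-\bar x_{n+1})\\
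&\le-\|G_{n+1}\|w_n+o(w_n).
\end{aligned}
$$
This contradicts (5.4).

• Case B ($\sigma=0$). Let $\mathcal A_m$ be the part of $\mathcal A$ on which all steps from $m$ on are free. We condition on $\mathcal F_m$ and put $u^i=x_m^i-\bar x_m$. We may assume that these vectors are not all equal, and the constants below may depend on them. Let $j_n$ be the index of the leader. On $\mathcal A_m$,
$$
x_n^i=\bar x_n+a^{n-m}u^i,\qquad\bar x_{n+1}=\bar x_n+(1-a+\mu)a^{n-m}u^{j_n}.
$$
Consequently,
$$
z_n:=\frac{(1-a)(x^*-\bar x_n)}{(1-a+\mu)a^{n-m}}=(1-a)\sum_{k\ge n}a^{k-n}u^{j_k}\qquad\text{on }\mathcal A_m. \tag{5.5}
$$

Let $\Gamma_n=\min\{|G_n\cdot(u^i-u^j)|:u^i\ne u^j\}$. By (A2) and the central limit theorem, $\limsup_n\Gamma_n=\infty$. Take $n$ such that $n$ and $\Gamma_n$ are large, and suppose that $\mathcal A_m$ occurs. By (5.3), whose error term is deterministic on $\mathcal A_m$, the point $u^{j_n}$ is a vertex of the convex hull of the $u^i$. The walks $G_k\cdot(u^i-u^j)$ oscillate, so there is a first time $\tau>n$ with $u^{j_\tau}\ne u^{j_n}$.

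Testing (5.5) against a linear form that exposes this vertex, we find $\|z_n-u^{j_n}\|\asymp a^{\tau-n}$. So $\tau$ lies in an $\mathcal F_n$-measurable set of at most $C$ integers. On the other hand, (5.3) at times $\tau-1$ and $\tau$ gives $\Gamma_\tau\le C$, and hence $\tau-n\ge c\Gamma_n$. By the Berry–Esseen theorem,
$$
\mathbb P(\Gamma_k\le C\mid\mathcal F_n)\le C'(k-n)^{-1/2}.
$$
It follows that $\mathbb P(\mathcal A_m\mid\mathcal F_n)\le C\Gamma_n^{-1/2}$. By (F3), $\mathbb P(\mathcal A_m)=0$. ∎

We can now answer the question of the introduction. Define the event
$$
\mathcal G=\Big\{\liminf_{n\to\infty}\operatorname{dist}(M_n,\partial\mathcal S)>0\Big\}.
$$

**Theorem 5.4** (Regret of Ad-CBO). *Suppose that (A1) and (A2) hold.*

*(i) If $\lambda_1>0$ or $\Lambda\ne0$, then $\liminf_T\mathcal R_T/T>0$ almost surely.*

*(ii) Let $\lambda_1=0$ and $\Lambda=0$. Almost surely on $\mathcal G$,*
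$$
\mathcal R_T=T^{1/2+o(1)}\qquad\text{and}\qquad\|M_n-x^*\|\le n^{-1/2+o(1)}.
$$
*The order $\sqrt T$ is exact, in the sense that*
$$
\lim_{s\to\infty}\limsup_{T\to\infty}\ \mathbb P\Big(\mathcal G\cap\big\{\mathcal R_T/\sqrt T\notin[1/s,s]\big\}\Big)=0.
$$
*Outside $\mathcal G$, the regret is almost surely linear. If some initial particle satisfies $L(x_{n_0}^i)\le\min_{\partial\mathcal S}L-\gamma$ with $\gamma>0$, then $\mathbb P(\mathcal G)\ge1-C_\gamma e^{-c_\gamma n_0}$.*

*Proof.* The argument has three steps.

• Step A (Linear regret). Let $\Lambda<0$. Then the regret is linear by Lemmas 5.3 and 5.1. For $\sigma=0$ we use here that $w_{n+1}\le aw_n$, so that $q_n-\|\bar x_n-x^*\|\to0$.

From now on $\Lambda\ge0$, and hence $\sigma>0$. If $\lambda_1>0$, we apply Theorem 4.2 and Lemma 5.1.

Let $\lambda_1=0$. Outside $\mathcal G$, Lemma 5.2(i) gives $\liminf_nq_n>0$, so the regret is linear. The event $\mathcal G$ is a countable union of the events
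$$
\mathcal G_{m_0,\rho}=\{\operatorname{dist}(M_n,\partial\mathcal S)\ge\rho\text{ for all }n\ge m_0\}.
$$
We fix one of them, condition on $\mathcal F_{m_0}$, and apply Lemma 3.2 to the depth from time $m_0$ on. If $\Lambda>0$, Lemma 3.2(v) shows that $w_n\ge\varepsilon$ on a set of positive lower density, for some $\varepsilon>0$. By Lemma 5.1, the regret is linear. This proves (i). In the remaining steps $\Lambda=0$.

• Step B (Convergence of the leader). For $0\le\alpha<1/2$, consider the statement

$(\mathrm P_\alpha)$ *Almost surely on $\mathcal G_{m_0,\rho}$, we have $\zeta_n\le2n^{-\alpha}$ for all large $n$.*

The statement $(\mathrm P_0)$ is trivial. We show that $(\mathrm P_\alpha)$ implies $(\mathrm P_{\alpha'})$ for all $\alpha'<\min\{\frac12,\alpha+\frac1{4d}\}$.

Let $m$ be a power of two, let $\varepsilon>0$, and put $y=y_0+\alpha\log m$. We choose $y_0\ge b$ so large that $K_0w_n\le\rho$ at every visit to a level $y\ge y_0$. We apply Lemma 3.2(iv) from time $m$, together with Jensen's inequality and $\mathbb EH_m\le C\sqrt m$. It shows that the interval $[m,m^{1+\varepsilon}]$ contains fewer than $\sqrt m$ visits to $y$ with probability at most $Cm^{-\varepsilon/3}$.

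At each visit, $w_n\asymp m^{-\alpha}$. Suppose also that $\zeta_n\le2m^{-\alpha}$ and $\operatorname{dist}(M_n,\partial\mathcal S)\ge\rho$. By Lemma 3.4, with conditional probability at least $cm^{-1/4}$, some particle lies within $m^{-\alpha-1/(4d)}$ of $x^*$ two steps later. We use every second such visit as a trial. The probability that $\lfloor\sqrt m/2\rfloor$ trials take place and all fail is at most $\exp(-cm^{1/4})$.

Both probabilities are summable over powers of two. By the Borel–Cantelli lemma and Lemma 5.2(i), for all large such $m$,
$$
\sup_{n\ge m^{1+\varepsilon}+2}\zeta_n\le C\big(m^{-\alpha-1/(4d)}+m^{-1/2}\log m\big)\qquad\text{on }\mathcal G_{m_0,\rho}.
$$
Since $\varepsilon$ is arbitrary, $(\mathrm P_{\alpha'})$ follows. Finitely many iterations give $\zeta_n\le n^{-1/2+o(1)}$.

• Step C (Cost of the bursts). We have $\|\bar x_n-x^*\|\le w_n+\zeta_n$ and $w_n^2\le Ce^{-H_n}$. At a visit to the level $b$, we have $q_n\ge w_n/2\ge c$. So Lemma 5.1 and Step B give, on $\mathcal G_{m_0,\rho}$,
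$$
c\,\mathcal N_b(T-m_0)-O(1)\le\mathcal R_T\le C\sum_{n=m_0}^Te^{-H_n}+T^{o(1)}.
$$
By Lemma 3.2(i), the sum exceeds $s\sqrt T$ with probability at most $C/s$. By Lemma 3.2(iv),
$$
\mathbb P\big(\mathcal N_b(T-m_0)<\sqrt T/s\big)\le C\big(s^{-2/3}+T^{-1/3}\big).
$$
These two bounds give the exact order. Taking $s=T^\varepsilon$ along powers of two, and using that both quantities increase with $T$, we get $\mathcal R_T=T^{1/2+o(1)}$. The estimate for $\mathbb P(\mathcal G)$ is Lemma 5.2(ii). ∎

**Remark 5.5.**

1. On $\mathcal G$, the critical swarm has $\limsup_nw_n>0$, so it never reaches consensus in the usual sense. It is nevertheless close to consensus on all but $T^{1/2+o(1)}$ of the first $T$ days.
2. Assumption (A2) is used only in Lemma 5.3. Part (ii) therefore also covers a fixed nonconvex $C^2$ objective that satisfies (A1), already with $N=2$.
3. Universal portfolios have logarithmic regret [6]. Theorem 5.4 describes what the scheme (2.1) can achieve, and it does not improve on that rate.

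## 6. Tracking of a moving optimum

At criticality, the pauses between bursts can be as long as the elapsed time. A moving target requires shorter pauses, and hence a slightly positive exponent.

Let $z:[0,1]\to\mathcal S$ be a $C^1$ path in the interior with nowhere vanishing derivative. Let $F\ge0$ be measurable and satisfy
$$
\sqrt{F(x,t)}\asymp\|x-z(t)\|,\qquad\big|\sqrt{F(x,t)}-\sqrt{F(x,t')}\big|\le C|t-t'|.
$$
An example is $F(x,t)=\|x-z(t)\|^2$. We run (2.1) with $L_n=F(\cdot,n/T)$. At time $0$ we start from a fixed configuration of positive diameter that contains $z(0)$. The tracking cost is
$$
\mathcal E_T=\mathbb E\sum_{n=1}^TL_n(\bar x_n).
$$

**Theorem 6.1** (Tracking cost). *Let $\lambda_1=0$, fix $\lambda_0$ and $h$, and let $J\subset(0,\infty)$ be a compact interval. Put $\bar\Lambda=\max\{\Lambda,T^{-1/2}\}$. For all large $T$ and all $\sigma\in J$,*
$$
c\Big(\bar\Lambda T+\frac1{\bar\Lambda^4T}\Big)\le\mathcal E_T\le C\Big(\bar\Lambda T+\frac{\log^4T}{\bar\Lambda^4T}\Big). \tag{6.1}
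$$
*In particular, if $\Lambda$ takes both signs on $J$, then*
$$
c\,T^{3/5}\le\inf_{\sigma\in J}\mathcal E_T\le C\,T^{3/5}(\log T)^{4/5}.
$$

*Proof.* Put $g_n=\sqrt{L_n(M_n)}\asymp\|M_n-z(n/T)\|$. Since the position of the leader survives each step,
$$
g_0=0,\qquad g_{n+1}\le g_n+C/T. \tag{6.2}
$$
Let $2\rho$ be the distance of the path from $\partial\mathcal S$, and use the depth of Corollary 3.3 with this $\rho$. Let $\mathcal B$ be the event that the leader comes closer than $\rho$ to $\partial\mathcal S$ by time $T$. As in Lemma 5.1, Lemma 3.5 gives
$$
\mathcal E_T\ge c_\varepsilon\,\mathbb E\,\#\Big\{n<T:\max_i\|x_n^i-z(n/T)\|\ge\varepsilon\Big\}. \tag{6.3}
$$
On $\mathcal B$, (6.2) forces $g_n\ge c$ during $cT$ steps. Hence
$$
\mathcal E_T\ge cT\,\mathbb P(\mathcal B). \tag{6.4}
$$

• Step A (Lower bound for $\Lambda\ge T^{-2/5}$). In this range the first term of the lower bound dominates. Lemma 3.2(ii) with $y=b$ and $\tau=T$ gives $\mathbb E\mathcal N_b(T)\ge c\Lambda T$. By (6.3),
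$$
\mathcal E_T\ge c\big(\mathbb E\mathcal N_b(T)-T\,\mathbb P(\mathcal B)\big).
$$
Together with (6.4), this gives $\mathcal E_T\ge c\Lambda T$.

• Step B (Lower bound for $\Lambda<T^{-2/5}$). Now the second term dominates, and it is at most $T$. By (6.4), we may assume $\mathbb P(\mathcal B)\le1/8$. Put $R=c_1/\bar\Lambda$ and divide time into blocks of length $\lceil C_1R^2\rceil$. Here $C_1$ is large, and then $c_1$ is small.

By Lemma 3.2(iii), the depth reaches $R$ in the first half of a given block with probability at least $1/2$. By Kolmogorov's inequality, it then stays above $R/2$ for the next $c_2R^2$ steps with conditional probability at least $1/2$, if $c_2$ is small. Indeed, the drift lowers it by at most $\bar\Lambda c_2R^2\le R/4$ during that time.

With probability at least $1/8$, both events occur and $\mathcal B$ does not. During those $c_2R^2$ steps the swarm then moves by at most $CTe^{-R/2}\le1/T$, while the target moves with speed of order $1/T$. These steps cost at least $cR^6/T^2$. Summing over the blocks gives $\mathcal E_T\ge cR^4/T$.

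• Step C (Upper bound). Since $\mathcal E_T\le CT$, we may assume $\Lambda>T^{-1/2}$. With a large constant $C_2$, put
$$
\ell=\lceil C_2\Lambda^{-2}\log^2T\rceil,\qquad\delta_*=\sqrt\Lambda+\ell/T.
$$
We have to prove $\mathcal E_T\le CT\delta_*^2$, so we may also assume that $\delta_*$ is smaller than any given constant. By Lemma 3.2(v), outside an event of probability $T^{-2}$,
$$
H_n\le H^*:=C\Lambda^{-1}\log T\qquad\text{for all }n\le T. \tag{6.5}
$$

Divide time into blocks of length $\ell$. Consider a block that starts at a time $m$ with $g_m\le C_3\delta_*$, and suppose that $\mathcal B$ has not yet occurred. Put $\delta=g_m+\delta_*\le1$ and $y=y_0+\log(1/\delta)$, with $y_0$ as in the proof of Theorem 5.4. By (6.2), $g_n\le C\delta$ throughout the block. In particular, $\mathcal B$ does not occur in it.

Since $\delta\ge\sqrt\Lambda$ and $\Lambda$ is small, $\Lambda y$ is small, and Lemma 3.2(ii) applies. Starting from any depth at most $H^*$, the mean time needed for $\lceil H^*\rceil$ visits to $y$ is thus at most $CH^*/\Lambda$. We apply Markov's inequality on $C\log T$ consecutive intervals. If $C_2$ is large, the probability that (6.5) holds and the block contains fewer than $H^*$ visits is at most $T^{-2}$.

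At each visit, $w_n\asymp\delta$. By Lemma 3.4, with conditional probability at least $c$, we have $g_{n+2}\le\delta/2+C/T$. We use every second visit as a trial. The probability that all these trials fail is at most $e^{-cH^*}\le T^{-2}$, because $\Lambda$ is small. After a success, (6.2) gives
$$
g_{m+\ell}\le g_m/2+C_4\delta_*,
$$
where $C_4$ does not depend on $C_3$. We take $C_3=2C_4$ and argue by induction over the blocks.

It follows that, with probability $1-O(1/T)$, the event $\mathcal B$ fails and $g_n\le C\delta_*$ for all $n\le T$. By Lemma 3.2(i),
$$
\mathcal E_T\le CT\delta_*^2+C\,\mathbb E\sum_{n\le T}e^{-H_n}+C\le C\big(T\delta_*^2+\sqrt T+\Lambda T\big)\le CT\delta_*^2.
$$

This proves (6.1). For the last claim, Lemma 3.1(iii) provides $\sigma\in J$ with $\Lambda=T^{-2/5}(\log T)^{4/5}$. ∎

## 7. Conclusion

For $\beta=\infty$ and fixed parameters, online Ad-CBO can have vanishing average regret only if the average drift is absent and the noise is critical. Below the critical noise the swarm stays away from the best portfolio, and above it the swarm bursts on a positive fraction of days. At criticality the bursts are frequent enough to locate the optimum, and they cost only $\sqrt T$. With average drift, each burst risks absorption at a vertex.

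Several questions remain open. We have not treated finite $\beta$, an optimum on the boundary, or the regime in which $\lambda_0h$ and $\sigma$ both tend to zero with the horizon. The case $d=2$ needs a separate argument, since Lemma 3.5 fails there for a symmetric swarm. We do not know whether the critical noise level is unique, whether $\mathbb P(\mathcal G)=1$ is possible in a random market, or whether the logarithm in (6.1) can be removed.

## Appendix A. Proof of Lemma 3.2

The proof uses a discrete Tanaka formula and Lyapunov functions, in the spirit of [11]. Put $\varphi_y(x)=(x-y)_+$. For $y\ge b$, (3.3) implies $\varphi_y(H_{n+1})=\varphi_y(H_n-\xi_{n+1})$. Hence
$$
\varphi_y(H_{n+1})-\varphi_y(H_n)=-\xi_{n+1}\mathbf 1_{\{H_n>y\}}+\Delta_{n+1}^y,\qquad\Delta_{n+1}^y=\big(\pm\xi_{n+1}-|H_n-y|\big)_+, \tag{A.1}
$$
with the plus sign exactly when $H_n>y$. Write $\mathbb E_n$ for the conditional expectation at time $n$. By (3.1),
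$$
c\,\mathbf 1_{\{|H_n-y|\le b\}}\le\mathbb E_n\Delta_{n+1}^y\le Ce^{-|H_n-y|/2}. \tag{A.2}
$$
Next, for $x\ge0$,
$$
\mathbf 1_{\{\xi\le-b-1\}}\le\varphi_b(x-\xi)^2-\varphi_b(x)^2+2\varphi_b(x)\xi\le\xi^2.
$$
This gives
$$
c\le\mathbb E_n\varphi_b(H_{n+1})^2-\varphi_b(H_n)^2+2\Lambda\varphi_b(H_n)\le C. \tag{A.3}
$$

• (Proof of (i) and (ii)). Let $\Lambda\ge0$. By (A.3), $\mathbb E\varphi_b(H_t)^2\le H_0^2+Ct$, which is the first bound in (i).

For a bounded stopping time $\tau$, put $Y=\mathbb EH_\tau+\Lambda\mathbb E\tau<\infty$. Summing (A.1), we get
$$
\mathbb E\sum_{n<\tau}\Delta_{n+1}^y=\mathbb E\varphi_y(H_\tau)-\varphi_y(H_0)+\Lambda\,\mathbb E\,\#\{n<\tau:H_n>y\}\le Y. \tag{A.4}
$$
By (A.2), the mean time spent before $\tau$ in any unit interval of $[0,\infty)$ is at most $CY$. Taking $\tau=t$ and summing over unit intervals proves the second bound in (i).

The identity in (A.4), the upper bound in (A.2) and the same occupation bound give
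$$
Y\le H_0+y+C\,\mathbb E\mathcal N_y(\tau)+Ce^{-K/2}Y+\Lambda\,\mathbb E\,\#\{n<\tau:H_n\le y\}.
$$
Fix $K\ge b$ such that $Ce^{-K/2}\le1/4$. If $y=b$, the last term is at most $C\,\mathbb E\mathcal N_b(\tau)$. In general it is at most $C\Lambda yY$, which is at most $Y/4$ when $\Lambda y$ is small. This proves (ii).

• (Proof of (iii)). Let $\theta$ be the first time at which $H_n\ge R$. We may assume $H_0<R$. Before $\theta$, (A.3) shows that $\varphi_b(H_n)^2$ has drift at least $c/2$. Splitting the last increment at the size $s$, we obtain
$$
\frac c2\,\mathbb E(\theta\wedge t)\le\mathbb E\varphi_b(H_{\theta\wedge t})^2\le2(R+s)^2+Ce^{-s/4}\,\mathbb E(\theta\wedge t).
$$
We fix a large $s$ and let $t\to\infty$.

• (Proof of (iv)). Put $Q=H_0+y+k$ and $R=(tQ)^{1/3}$, and let $\theta$ be as above. Let $\tau$ be the minimum of $t$, $\theta$ and the first $n$ with $\mathcal N_y(n)\ge k$. If $\mathcal N_y(t)<k$, then $\theta>t$ or $H_\tau\ge R$. By (iii) and (ii), this has probability at most
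$$
CR^2/t+CQ/R\le C(Q^2/t)^{1/3}.
$$

• (Proof of (v)). Put $\kappa=c\Lambda$ with $c$ small. Then $\mathbb E_ne^{-\kappa\xi_{n+1}}\le1-\kappa\Lambda+C\kappa^2\le1$. By (3.3),
$$
\mathbb E_ne^{\kappa\varphi_b(H_{n+1})}\le1+e^{\kappa\varphi_b(H_n)}.
$$
Hence $\mathbb Ee^{\kappa\varphi_b(H_n)}\le e^{\kappa H_0}+n$, and the tail bound follows.

Finally, we sum (A.1) with $y=b$ and use (A.2) and the martingale law of large numbers. For $K'\ge b$, almost surely,
$$
\Lambda t\le C\,\#\{n<t:H_n\le K'\}+Ce^{-(K'-b)/2}\,t+o(t).
$$
Choosing $K'$ large completes the proof. ∎
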